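\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fit}{\textsc{Fit}}
\newcommand{\Pool}{\textsc{Pool}}
\newcommand{\tO}{\widetilde O}

\title{The Best of Pooling and Fitting for Every Intersecting Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform that recommends slates to users in $G$ overlapping groups can pool its data through group-level rules, or it can fit each of up to $2^G$ intersections separately. Pooling can incur linear regret, and fitting can be slow. Ling and Ziani (2026) observed this trade-off and proposed looking for a hybrid. We prove that the trade-off can be removed for all groups at once. For any finite class $\Pi$ of pooled rules, we give one policy whose regret on each group, against any rule that departs from a member of $\Pi$ on $s$ of that group's intersections, is
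\[
\tO\Bigl(\sqrt{nK\alpha T}\,\bigl(\sqrt{s}+G^4\sqrt{\ln(2|\Pi|)}\bigr)\Bigr).
\]
Here $n$ is the number of items, $K$ the slate size, $T$ the horizon and $\alpha$ the group's arrival rate. The policy does not know $s$, and nothing is assumed about preferences. The term in $s$ is optimal up to logarithms, even among policies that know $s$. General model-selection guarantees tuned for $s=0$ are linear in $s$ and cover only the population average. We also show that no policy can keep the speed of pooling while giving each individual intersection its fitting guarantee.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A recommender that serves overlapping demographic groups must decide how much data to share between them. Ling and Ziani~\cite{LZ} study two answers. \emph{Intersection-fitting} runs a separate bandit for every exact combination of memberships. A group with arrival rate $\alpha_k$ that splits into $H_k$ intersections then has regret $\tO(\sqrt{nKH_k\alpha_kT})$, and $H_k$ can be exponential in the number of groups. \emph{Pooling} lets each intersection inherit a recommendation from its groups. It is fast when inheritance is accurate and can have linear regret otherwise. Each approach wins on one of their two datasets, and they leave the design of a hybrid open.

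There are two reasons to doubt that a hybrid can have the advantages of both. First, finding out that pooling fails on an intersection requires exploring there, and exploring everywhere is what makes fitting slow. For general policy classes, this tension rules out adaptation at the optimal rates~\cite{MZ}. Second, exploration on behalf of one group is paid for by every group that shares its members, including groups that pooling already serves well.

We overcome both obstacles. Our policy tries out fitting on a small random set of \emph{whole intersections}, which measures the value of fitting at a fraction of its cost. It then extends fitting to a region chosen so that every group meeting the region gains enough to repay its own exploration. As a result, each group pays only for the number of its own intersections on which pooling fails.

\paragraph{Summary of contributions.}
\begin{itemize}
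\item Section~\ref{sec:model} recalls the model of~\cite{LZ} and defines the number of \emph{exceptions} that a rule makes to a class of pooled rules.
\item Section~\ref{sec:cost} shows that the trade-off is real for individual intersections. Giving each of $H$ intersections its fitting guarantee forces total regret of order $\sqrt{HT}$, up to logarithms, even when everyone prefers the same item (Proposition~\ref{prop:cost}).
\item Section~\ref{sec:hybrid} proves our main result: one policy adapts to the unknown number of exceptions in every group simultaneously (Theorem~\ref{thm:main}). Up to an additive $\tO(\mathrm{poly}(G)K\sqrt{n\alpha_kT})$, each group earns as much as under either pooling heuristic of~\cite{LZ}, and also keeps the fitting bound up to logarithms (Corollary~\ref{cor:both}). The cost of the exceptions is optimal up to logarithms (Theorem~\ref{thm:lower}).
\end{itemize}

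\section{Related Work}
\label{sec:related}
\noindent\textbf{Regret for Overlapping Groups:}
Blum and Lykouris~\cite{BL} obtain groupwise regret from sleeping experts, and Acharya et al.~\cite{Ach} make this approach oracle-efficient under full feedback. Sleeping and time-selection methods for bandit feedback~\cite{BM,NM} are tuned to a comparator class fixed in advance. Raghavan et al.~\cite{Rag} and Baek and Farias~\cite{BF} study how the cost of exploration falls on different groups. Our region-selection step handles one group at a time, as the batch learner of Tosh and Hsu~\cite{TH} does, but it must also finance exploration. The closest work is~\cite{LZ}, whose model and baselines we use.

\smallskip
\noindent\textbf{Model Selection in Bandits:}
Foster, Krishnamurthy and Luo~\cite{FKL20} asked whether one algorithm can attain the optimal rate for each of several nested policy classes $\Pi_i$. For $K=1$, corralling~\cite{Corral,MZ} gives total regret $\tO(\max\{\kappa,\ln|\Pi_i|/\kappa\}\sqrt{nT})$ for a tuning parameter $\kappa$. Marinov and Zimmert~\cite{MZ} show that the optimal rates are not simultaneously attainable in general. With adaptively chosen arrivals, their lower bound already applies to fixed items versus per-context fitting. Positive results assume diverse features~\cite{OSOM,FKL19}, give rates worse than $\sqrt T$~\cite{FKL19,MK}, or assume diminishing returns to class complexity~\cite{KPA}. We need none of these conditions for the classes obtained by adding exceptions to an arbitrary base class, and our guarantee holds group by group. Our random pilots are inspired by the random replay phases used for non-stationary bandits~\cite{AGO,WL}. Those methods sample time intervals, while we sample intersections.

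\smallskip
\noindent\textbf{Multi-Task Learning:}
Intersections can be viewed as tasks. Wang et al.~\cite{Wang} share data between bandit tasks with nearby reward means. Duan and Wang~\cite{DW} adapt to an unknown fraction of outlier tasks in offline estimation, where there is no exploration cost. Neither work protects overlapping sets of tasks.

\section{Model}
\label{sec:model}
We use the model of~\cite{LZ}, with valuations rescaled to $[0,1]$. Throughout, $C$ is an absolute constant that may change from line to line, and $\tO$ hides powers of $\ln(2n(G+1)T)$.

\paragraph{Users and Intersections.}
There are base groups $g_1,\dots,g_G$ and a universal group $g_0$. A user's \emph{intersection} $P$ is the exact set of groups to which the user belongs. We identify $g_k$ with the set of intersections inside it. Users arrive i.i.d.\ for $T$ rounds, and the user in round $t$ has intersection $P_t$. Write $p_P=\Pr(P_t=P)$, $p(V)=\sum_{P\in V}p_P$ and $\alpha_k=p(g_k)$. Let $H_k$ count the intersections in $g_k$ with $p_P>0$.

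\paragraph{Items and Feedback.}
The platform sees $P_t$ and serves a slate $S_t$ of $K$ of the $n$ items. It observes the user's valuations of those items only, and their sum is the welfare $W_t$. Given $P_t=P$, the valuation vector has an arbitrary law on $[0,1]^n$ with means $\mu_{P,j}$. Put $\mu_P(S)=\sum_{j\in S}\mu_{P,j}$ and $b_P=\max_{|S|=K}\mu_P(S)$. The platform knows neither the arrival rates nor the means.

\subsection{Recommendation Rules}
A \emph{rule} $\sigma$ assigns a distribution over slates to each intersection. Let $\mu_P(\sigma)$ be its expected welfare at $P$, and let
\[
w_V(\sigma)=\sum_{P\in V}p_P\,\mu_P(\sigma)
\]
be its per-round welfare on a set $V$ of intersections. We write $\rho^*$ for a rule that is optimal at every intersection.

The platform is given a finite nonempty class $\Pi$ of deterministic \emph{pooled rules}. Any class is allowed. Two examples connect to~\cite{LZ}.
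\begin{itemize}
\item \textbf{List rules.} Fix an ordered list of (group, item) pairs containing $K$ distinct items for each of the $G+1$ groups. Scan the pairs whose group contains the user, and serve the first $K$ distinct items. This class has $\ln|\Pi|\le(G+1)K\ln((G+1)n)$.
\item \textbf{Additive rules.} Fix scores $u_{k,j}$ and serve the $K$ items with the largest $\sum_{k:P\in g_k}u_{k,j}$, breaking ties by index. Such a rule is determined by the signs of at most $n^22^G$ linear forms in $n(G+1)$ variables, so $\ln|\Pi|=\tO(n(G+1)^2)$. An additive rule is optimal in the Goodreads simulation of~\cite{LZ}.
\end{itemize}

\subsection{Benchmarks and Metrics}
\begin{definition}[Regret against a Rule]
The regret of group $g_k$ against a rule $\rho$ is
\[
R_k(T;\rho)=T\,w_{g_k}(\rho)-\E\sum_{t}\mathbf 1\{P_t\in g_k\}\,W_t.
\]
The regret of an intersection is $R_P(T)=Tp_Pb_P-\E\sum_t\mathbf 1\{P_t=P\}W_t$.
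\end{definition}
The group regret of~\cite{LZ} is the case where $\rho$ is the group's best fixed slate. The most demanding case is $R_k(T;\rho^*)=\sum_{P\in g_k}R_P(T)$.

\begin{definition}[Exceptions]
The number of exceptions of $\rho$ in $g_k$ is
\[
s_k(\rho)=\min_{\pi\in\Pi}\bigl|\{P\in g_k:\ p_P>0,\ \mu_P(\pi)<\mu_P(\rho)\}\bigr|.
\]
\end{definition}
Thus $s_k(\rho)=0$ for $\rho\in\Pi$, and $s_k(\rho)\le H_k$ always. The minimizing $\pi$ may differ between groups.

We give guarantees for $M$ \emph{protected} groups $g_0,\dots,g_{M-1}$. The main case is $M=G+1$. A platform that cares only about the population average can take $M=1$.

\section{The Structural Cost of Protecting Every Intersection}
\label{sec:cost}
One might first ask a hybrid to keep the fitting guarantee for each intersection. An argument in the style of Lattimore~\cite{Lat} shows that this forfeits the speed of pooling.

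\begin{proposition}[Intersection-level trade-off]
\label{prop:cost}
Let $n=2$ and $K=1$, and let there be $H$ equally likely intersections. Put $m=T/H$ and let $1\le\kappa\le\sqrt m/16$. Suppose a policy has $R_P(T)\le\kappa\sqrt m$ for every $P$ under all valuation laws. Then on some instance where item $1$ is optimal for every intersection, $\sum_PR_P(T)\ge\sqrt{HT}/(128\kappa)$.
\end{proposition}

\begin{proof}
Let $\Delta=4\kappa/\sqrt m\le1/4$. In instance $0$, the two items have independent Bernoulli valuations with means $1/2$ and $1/2-\Delta$ everywhere. Instance $P$ raises the second mean to $1/2+\Delta$ at $P$ only. Let $N_P$ count the rounds in which item $2$ is served to $P$. The hypothesis gives $\E_PN_P\ge3m/4$.

In either instance $\E N_P=m\,\E\phi$, where $\phi\in[0,1]$ is the time average of the probability, given the history, that a user from $P$ would receive item $2$. The divergence between the two laws of the history is at most $16\Delta^2\E_0N_P$. By Pinsker's inequality,
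\[
\E_PN_P\le\E_0N_P+m\sqrt{8\Delta^2\,\E_0N_P}.
\]
If $\E_0N_P<1/(32\Delta^2)$, the right side is less than $m/512+m/2$, a contradiction. So in instance $0$ every intersection has regret at least $1/(32\Delta)=\sqrt m/(128\kappa)$.
\end{proof}

A fast hybrid must therefore leave most intersections lightly explored unless it has evidence that exploring them pays.

\section{A Hybrid Approach}
\label{sec:hybrid}
Our policy combines a local learner, a pooled learner, and a procedure that decides where to use them. We fix
\[
L=\lceil1000\ln(2nMT)\rceil,\qquad A=nKL,\qquad Q=M^2L,\qquad d=\ln\bigl(2M(|\Pi|+1)\bigr).
\]

\subsection{Intersection-Fitting as a Filter}
We use local data to build a \emph{filter}, which replaces a proposed slate only when the data show that another slate is at least as good. Passing every pooled rule through the same filters repairs its exceptions without increasing the number of rules.

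\begin{algorithm}[ht]
\caption{\Fit: one intersection $P$, with a budget of $m$ arrivals}
\label{alg:fit}
\textbf{Initialize:} Set $N_j=0$ and $\hat\mu_j=0$ for every item. If $m=0$, return the identity filter.\\
\textbf{For} each of the next $m$ arrivals from $P$:
\begin{enumerate}
\item \textbf{Index Computation:} Let $r_j=\min\{1,\sqrt{L/N_j}\}$, with $r_j=1$ if $N_j=0$.
\item \textbf{Serve and Update:} Serve the $K$ items with the largest $\hat\mu_j+5r_j$. Update their counts $N_j$ and empirical means $\hat\mu_j$.
\end{enumerate}
\textbf{Return:} Write $r(S)$ and $\hat\mu(S)$ for sums over $j\in S$. Take the round whose served slate $S^\circ$ had the smallest $r(S^\circ)$. With the statistics used to choose that slate, set $\Phi_P(S)=S^\circ$ if $\hat\mu(S)+r(S)\le\hat\mu(S^\circ)-r(S^\circ)$, and $\Phi_P(S)=S$ otherwise.
\end{algorithm}

\begin{lemma}[Filter]
\label{lem:fit}
Let $m\ge1$. With probability at least $1-2nme^{-2L}$, the gaps $b_P-\mu_P(S)$ of the slates served by \Fit{} sum to at most $18\sqrt{Am}$, and every slate $S$ satisfies
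\[
\mu_P(\Phi_P(S))\ge\max\bigl\{\mu_P(S),\ b_P-48\sqrt{A/m}\bigr\}.
\]
\end{lemma}
The proof is in Appendix~\ref{app:fit}. We write $\Phi\pi$ for the rule that passes the slate of $\pi$ at each $P$ through $\Phi_P$. For an intersection seen $h$ times in a window, and a tolerance $\vartheta$ for its regret per window, we use the budget
\[
m(h,\vartheta)=\mathbf 1\{h\ge10L\}\,\bigl\lfloor\min\{h/8,\ Ah^2/\vartheta^2\}\bigr\rfloor.
\]
On the event of Lemma~\ref{lem:fit}, this run costs at most $18Ah/\vartheta$.

\subsection{Group-Based Pooling}
The pooled learner is assembled from standard parts: expert advice over slates~\cite{EXP4,KRS}, sleeping experts~\cite{BL,BM}, linear weight updates~\cite{CMS} and implicit exploration~\cite{Neu}.

\begin{algorithm}[ht]
\caption{\Pool: a set $U$ of intersections, a list $\mathcal R$ of rules, a rate $\lambda>0$, and $N'$ rounds}
\label{alg:pool}
\textbf{Initialize:} Set $\omega_{l,\rho}=1$ for every protected $g_l$ and every $\rho\in\mathcal R$.\\
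\textbf{For} each of the next $N'$ rounds $t$:
\begin{enumerate}
\item \textbf{Current Rule:} At $P\in U$, the rule $\sigma_t$ draws a pair $(l,\rho)$ with $P\in g_l$ in proportion to $\omega_{l,\rho}$, and follows $\rho$. If $P_t\notin U$, skip the next two steps.
\item \textbf{Serve:} Draw $S_t$ from $\sigma_t$. Let $q_j$ and $\rho_j$ be the probabilities that $\sigma_t$ and $\rho$ serve item $j$ at $P_t$. With $v_j$ the user's valuation, set $z_j=(1-v_j)\mathbf 1\{j\in S_t\}/(q_j+2\lambda K)$.
\item \textbf{Update:} For each $(l,\rho)$ with $P_t\in g_l$, multiply $\omega_{l,\rho}$ by $1+\lambda\sum_j(q_j-\rho_j)z_j$.
\end{enumerate}
\textbf{Return:} The average $\bar\sigma$ of the $N'$ rules $\sigma_t$.
\end{algorithm}

\begin{lemma}[Pooling]
\label{lem:pool}
For every protected $g_l$ and every $\rho\in\mathcal R$,
\[
N'\,\E\bigl[w_{U\cap g_l}(\rho)-w_{U\cap g_l}(\bar\sigma)\bigr]_+\le\frac{\ln(2M|\mathcal R|)}{\lambda}+4\lambda nKN'p(U).
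\]
\end{lemma}
The proof is in Appendix~\ref{app:pool}.

\subsection{Pilot and Rollout}
Consider a window of $N$ rounds. Fitting all of $g_k$ to tolerance $\theta$ costs about $A\alpha_kN/\theta$, and afterwards $s$ exceptions cost about $s\theta$. The best $\theta$ gives the desired $\sqrt{sA\alpha_kN}$, but it depends on $s$. Algorithm~\ref{alg:stage} makes it safe to try any $\theta$. It tests fitting and pooling on a few random \emph{cells}, each holding about a $1/J$ fraction of the intersections. A group whose measured gain does not cover its cost withdraws its members.

The rollout repeats the tested procedure separately on each of $J$ cells. It does not transfer a rule learned in the pilot, so that rule need not generalize to other intersections. The strata in Step~1 prevent small groups from paying for pilots sized for large ones.

\begin{algorithm}[!ht]
\caption{One stage: a current rule $\sigma$, a window $N=QN'$, and a tolerance $\theta$}
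\label{alg:stage}
\begin{enumerate}
\item \textbf{Census} ($N$ rounds)\textbf{:} Serve $\sigma$. Let $h_P$ count the arrivals from $P$, and let $h(V)=\sum_{P\in V}h_P$. For each power of two $y$, define the stratum
\[
Z_y=\Bigl\{P:\ y/2<\min_{k<M:\,P\in g_k}2\bigl(h(g_k)+L\bigr)\le y\Bigr\}.
\]
Run the remaining steps in parallel on each nonempty stratum $Z=Z_y$, with
\[
\beta=\sqrt{Ay},\quad\vartheta=\min\{\theta,\beta\},\quad J=\Bigl\lceil\frac{\beta}{M\vartheta\sqrt d}\Bigr\rceil,\quad\varepsilon=\beta\sqrt{\frac{M^3d}{J}},\quad c(V)=\frac{18A\,h(V)}{\vartheta}.
\]
\item \textbf{Coarse Fit} ($N$ rounds)\textbf{:} Run \Fit{} on each $P\in Z$ with budget $m(h_P,\beta)$, serving $\sigma$ otherwise. Let $\sigma_0$ be $\sigma$ passed through these filters. From now on, $\sigma_0$ is served by default.
\item \textbf{Pilot Fit} ($N$ rounds)\textbf{:} Draw $Q$ independent cells, each containing every $P\in Z$ independently with probability $1/J$. On each $P$ in their union, run \Fit{} afresh with budget $m(h_P,\vartheta)$, obtaining $\Phi_P$. Below, \Pool{} always runs for $N'$ rounds with $\mathcal R=\{\sigma_0\}\cup\{\Phi\pi:\pi\in\Pi\}$ and $\lambda=dQ/\varepsilon$.
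\item \textbf{Vote} ($2N$ rounds)\textbf{:} For $k=0,\dots,M-1$, set $V=(Z\cap g_k)\setminus\bigcup_{i<k}V_i$ and make every protected group a voter. While voters remain, hold a \emph{ballot}:
\begin{enumerate}
\item Run $L$ \emph{trials}. A trial intersects $V$ with the next unused cell to get $U$, runs \Pool{} on $U$, and then serves $\sigma_0$ for $N'$ rounds. Let $\hat X_l/Q$ be the realized welfare of users from $U\cap g_l$ in the first half minus that in the second half.
\item Voter $g_l$ approves if $\hat X_l\ge\tau_l:=32\,c(V\cap g_l)/J+224\varepsilon$ in at least $L/8$ trials.
\item If all voters approve, stop holding ballots for this $k$. Otherwise pick one dissenter $g_l$, replace $V$ by $V\setminus g_l$, and remove $g_l$ from the voters.
\end{enumerate}
Let $V_k$ be the final $V$.
\item \textbf{Invest} ($N$ rounds)\textbf{:} On each $P\in F:=\bigcup_kV_k$ not fitted in Step~3, run \Fit{} with budget $m(h_P,\vartheta)$, obtaining $\Phi_P$.
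\item \textbf{Roll Out} ($N$ rounds)\textbf{:} Split $Z$ into $J$ new cells using independent uniform labels. Run a separate copy of \Pool{} on the part of each $V_k$ in each cell, all in parallel. Let $\sigma'$ agree with their outputs on $F$ and with $\sigma_0$ elsewhere. Serve $\sigma'$ for the rest of the window.
\end{enumerate}
\textbf{Return:} $\sigma'$. A run of \Fit{} that does not finish within its window returns the identity filter.
\end{algorithm}

Each $k$ requires at most $M$ ballots. Step~4 therefore uses at most $Q$ cells and fits within its $2N$ rounds.

\begin{proposition}[Safe improvement]
\label{prop:stage}
Fix any input to Algorithm~\ref{alg:stage} with $7N\le T$. For every protected $g_k$, with $a_k=\alpha_kN+L$:
\begin{enumerate}
\item[(i)] the expected welfare of $g_k$ during the stage is at least $7Nw_{g_k}(\sigma)-CLM^4\sqrt{Ada_k}$;
\item[(ii)] $\E\,w_{g_k}(\sigma')\ge w_{g_k}(\sigma)-C/T^2$;
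\item[(iii)] for every rule $\rho$,
\[
N\bigl(w_{g_k}(\rho)-\E\,w_{g_k}(\sigma')\bigr)\le C\Bigl(s_k(\rho)\,\theta+\frac{Aa_k}{\theta}+M^4\sqrt{Ada_k}\Bigr).
\]
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:stage}. Parts (i) and (ii) do not depend on $\theta$, so the platform can try every tolerance in turn.

\paragraph{The Pilot--Rollout policy.}
Start from any $\sigma\in\Pi$. For $N=Q,2Q,4Q,\dots$, as long as at least $7LN$ rounds remain, run an \emph{epoch}: call Algorithm~\ref{alg:stage} for $\theta=2^0,2^1,\dots,2^{L-1}$, each time replacing $\sigma$ by the output. Serve the final $\sigma$ in any remaining rounds.

\begin{theorem}[Adapting to exceptions in every group]
\label{thm:main}
On every instance, Pilot--Rollout satisfies, for every protected group $g_k$ and every rule $\rho$,
\[
R_k(T;\rho)\le CL\sqrt{nK\alpha_kT}\,\Bigl(\sqrt{s_k(\rho)}+LM^4\sqrt d\Bigr).
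\]
\end{theorem}
The proof is in Appendix~\ref{app:main}. The comparator need not be optimal, and the bound for $g_k$ does not involve exceptions outside $g_k$. With $M=1$, the population regret is $\tO\bigl(\sqrt{nKT(s_0(\rho)+\ln(2|\Pi|))}\bigr)$, however many groups and intersections there are.

\begin{corollary}[Best of pooling and fitting]
\label{cor:both}
Let $\Pi$ be the list rules and let $M=G+1$. There is $\xi_k=\tO\bigl((G+1)^{9/2}K\sqrt{n\alpha_kT}\bigr)$ such that, on every instance and for every group $g_k$:
\begin{enumerate}
\item[(a)] the expected welfare of $g_k$ is at least its expected welfare under each of Group-Blind UCB, Inner--Outer UCB and Group--Item UCB of~\cite{LZ}, minus $\xi_k$;
\item[(b)] $\sum_{P\in g_k}R_P(T)\le CL\sqrt{nK\,s_k(\rho^*)\,\alpha_kT}+\xi_k$, where $s_k(\rho^*)\le H_k$.
\end{enumerate}
\end{corollary}

\begin{proof}
Given the history, each of the three algorithms follows a list rule. For Group-Blind UCB, list its slate first, under $g_0$. For Inner--Outer UCB, concatenate the groups' slates in order of routing score. For Group--Item UCB, order all pairs by UCB index and keep each group's first $K$; the scan ends before any later pair of that group could be used. The next user is independent of the history, so each algorithm earns at most $T\max_{\pi\in\Pi}w_{g_k}(\pi)$ on $g_k$. Apply Theorem~\ref{thm:main} to the maximizer for (a), and to $\rho^*$ for (b).
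\end{proof}

\subsection{Limits of Hybrid Learning}
The term in $s_k(\rho)$ cannot be improved by more than a logarithm, even if the platform is told which intersections may be exceptions.

\begin{theorem}[Cost of exceptions]
\label{thm:lower}
Let $n\ge2K$, $1\le s\le2^{G-1}$, $\alpha\in(0,1]$ and $\alpha T\ge sn/K$. For every class $\Pi$ and every policy, some instance has $\alpha_1=\alpha$, $s_1(\rho^*)\le s$ and $R_1(T;\rho^*)\ge\sqrt{nKs\alpha T}/400$.
\end{theorem}
The proof, a standard change of measure, is in Appendix~\ref{app:lower}.

\section{Discussion and Conclusion}
Whether a platform must choose between pooling and fitting depends on whom it protects. It must choose if it protects each intersection (Proposition~\ref{prop:cost}). It need not choose if it protects each base group, however the groups overlap (Theorem~\ref{thm:main}). At that level, the number of intersections in the fitting bound is replaced by the number of intersections that actually need individual treatment, at an additive cost polynomial in $G$ and $\ln|\Pi|$.

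\paragraph{Limitations.}
The results are theoretical, and we report no experiments. We have not optimized the constants or the factor $M^4$, although Proposition~\ref{prop:cost} with disjoint groups shows that this factor cannot be made polylogarithmic. With cell memberships drawn on demand, the running time is polynomial in $n$, $G$, $T$ and $|\Pi|$. This is efficient for an explicit list of candidate rules, but exponential for the two example classes. The policy needs the horizon, and its guarantees hold in expectation.

\paragraph{Future work.}
Natural next steps are to access $\Pi$ only through an optimization oracle, to find the right power of $M$, and to match the gap-dependent bounds of intersection-fitting as well as its worst-case bound.

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:fit}: Filter}
\label{app:fit}
\begin{proof}
We drop the subscript $P$. The successive observations of any one item are i.i.d. By Hoeffding's inequality and a union bound over items and counts, with probability at least $1-2nme^{-2L}$ we have $|\hat\mu_j-\mu_j|\le r_j$ throughout. Assume this event.

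If item $j$ is served $m_j$ times, its radii in those rounds sum to at most $\sum_{i=1}^{m_j}\sqrt{2L/i}\le3\sqrt{Lm_j}$. Since $\sum_jm_j=Km$, the radii of all served slates sum to at most $3\sqrt{Am}$. In a round that serves $S'$, the index rule gives
\begin{equation}\label{eq:index}
\mu(S)+4r(S)\le\mu(S')+6r(S')\qquad\text{for every slate }S.
\end{equation}
Taking $S$ optimal shows $b-\mu(S')\le6r(S')$, so the gaps sum to at most $18\sqrt{Am}$.

Now use the round that defines the filter, and put $e=r(S^\circ)\le3\sqrt{A/m}$. Then $\mu(S^\circ)\ge b-6e$. If $S$ is replaced, then $\mu(S)\le\mu(S^\circ)$, and both claims about $\Phi(S)$ hold. If $S$ is kept, then $\mu(S)+2r(S)>\mu(S^\circ)-2e$. Doubling this inequality and subtracting \eqref{eq:index} with $S'=S^\circ$ gives $\mu(S)>\mu(S^\circ)-10e\ge b-16e$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pool}: Pooling}
\label{app:pool}
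\begin{proof}
Let $\gamma=2\lambda K$ and $x=\langle q-\rho,z\rangle$. Both $\langle q,z\rangle$ and $\langle\rho,z\rangle$ lie in $[0,K/\gamma]$, so $|\lambda x|\le1/2$ and the weights stay positive. The vector $q$ is the weighted average of the vectors $\rho$ over the updated pairs. Hence the total weight stays equal to $M|\mathcal R|$.

Fix $(l,\rho)$, and condition on the past and on $P_t=P\in U\cap g_l$. Put $\ell_j=1-\mu_{P,j}$, $\psi=\sum_j\rho_j\ell_j/(q_j+\gamma)$ and $\Delta=\mu_P(\rho)-\mu_P(\sigma_t)$. Since $\E z_j=\ell_j-\gamma\ell_j/(q_j+\gamma)$,
\[
\E x\ge\Delta-\gamma n+\gamma\psi.
\]
Also $\langle q,z\rangle\le K$, $\langle\rho,z\rangle^2\le K\sum_j\rho_jz_j^2$ and $\E z_j^2\le\ell_j/(q_j+\gamma)$. Thus $\E x^2\le K^2+K\psi$. Using $(1+u)^{-1}\le1-u+2u^2$ for $u\ge-1/2$, the terms in $\psi$ cancel, and
\[
\E(1+\lambda x)^{-1}\le1-\lambda\Delta+4\lambda^2nK.
\]
Let $\delta_t=w_{U\cap g_l}(\rho)-w_{U\cap g_l}(\sigma_t)$, which is determined by the past. Averaging over $P_t$, round $t$ multiplies $1/\omega_{l,\rho}$ by a factor with conditional mean at most $\exp(-\lambda\delta_t+4\lambda^2nKp(U))$. So $\omega_{l,\rho}^{-1}\exp\sum_t(\lambda\delta_t-4\lambda^2nKp(U))$, summed over the rounds so far, is a supermartingale starting at $1$. With $D=\sum_t\delta_t$ over all $N'$ rounds, the bound $\omega_{l,\rho}\le M|\mathcal R|$ and Jensen's inequality give
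\[
e^{\lambda\E[D]_+}\le1+\E e^{\lambda D}\le2M|\mathcal R|\,e^{4\lambda^2nKN'p(U)}.
\]
Finally, $D=N'(w_{U\cap g_l}(\rho)-w_{U\cap g_l}(\bar\sigma))$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:stage}: Safe Improvement}
\label{app:stage}

\paragraph{Failure events.}
Call the census \emph{good} if
\[
Np(V)/2-L\le h(V)\le2Np(V)+L
\]
whenever $V$ is a protected group or a single intersection. By Bernstein's inequality, each such bound fails with probability at most $e^{-3L/8}$. We apply this to the groups and to the at most $N$ intersections with $Np_P\ge1$. For the other intersections the lower bound is trivial, and $\Pr(h_P\ge L)\le Np_P/L!$, which sums to at most $N/L!$.

After the census, draw in advance the valuations for both runs of \Fit{} at every $P$, with budgets $m(h_P,\beta)$ and $m(h_P,\vartheta)$. If a run is executed, its users receive these valuations. The algorithm decides to execute a run before reading any of them, so its law is unchanged. This defines $\sigma_0$ and $\Phi_P$ at \emph{every} intersection, independently of the cells.

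We analyze an ideal stage that receives the completed filter even if a window has too few arrivals. On a good census, $h_P\ge10L$ implies $Np_P/2-L\ge h_P/8$. So the ideal and real stages then differ with probability at most $3Ne^{-3L/8}$. The conclusions of Lemma~\ref{lem:fit} hold for all the pre-drawn runs except with probability $4nN^2e^{-2L}$.

Given the census, the pre-drawn runs and the earlier ballots, the trials of a ballot are i.i.d., because each uses a new cell and new users. Call a ballot \emph{accurate} if, for every voter, the fraction of trials with $\hat X_l\ge\tau_l$ is within $1/16$ of the probability of that event. There are at most $M$ strata. By Hoeffding's inequality, all ballots are accurate except with probability $2M^4e^{-L/128}$.

These failure probabilities total $O((nT)^{-3})$. Welfare per round lies in $[0,K]$, so they affect (i) and (iii) by $O(1)$ and (ii) by $O(T^{-2})$. Expected welfare is unchanged if we replace $W_t$ by the mean welfare, at $P_t$, of the slate distribution used in round $t$. We make this replacement, pass to the ideal stage, and then fix a good census and pre-drawn runs that satisfy Lemma~\ref{lem:fit}.

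\paragraph{Strata and filters.}
Every $P\in Z_y$ lies in a protected group $g_l$ with $N\alpha_l\le2(h(g_l)+L)\le y$. Hence
\begin{equation}\label{eq:stratum}
Np_P\le y\quad(P\in Z_y),\qquad Np(Z_y)\le My,\qquad h(Z_y)\le My.
\end{equation}
If $Z_y$ meets $g_k$, then $y<4(h(g_k)+L)\le8a_k$. Summing over the strata that meet $g_k$,
\begin{equation}\label{eq:sums}
\sum y\le16a_k,\qquad\sum\beta\le C\sqrt{Aa_k},\qquad\sum h(Z_y\cap g_k)\le2a_k.
\end{equation}

A filter built with budget $m(h_P,u)$ never lowers a slate's mean welfare. We claim that each of its outputs $S$ satisfies
\begin{equation}\label{eq:accuracy}
Np_P\bigl(b_P-\mu_P(S)\bigr)\le C\bigl(u+\sqrt{ANp_P}\bigr).
\end{equation}
If $h_P<10L$, then $Np_P\le22L$, so the left side is at most $KNp_P\le\sqrt{22ANp_P}$. Otherwise $h_P/3\le Np_P\le3h_P$. Let $m^*=\min\{h_P/8,Ah_P^2/u^2\}$. The gap is at most $C\sqrt{A/m^*}$: this follows from Lemma~\ref{lem:fit} if $m^*\ge1$, and from $K\le\sqrt A$ if $m^*<1$. Multiplying by $Np_P$ proves \eqref{eq:accuracy}.

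Apply \eqref{eq:accuracy} to both filters, using $\vartheta\le\beta$ and \eqref{eq:stratum}. For $P\in Z$ and $\pi\in\Pi$ we get
\begin{equation}\label{eq:cap}
Np_P\,\bigl|\mu_P(\Phi\pi)-\mu_P(\sigma_0)\bigr|\le B:=C\beta.
\end{equation}
This is the purpose of the coarse fit: no single intersection can hide a large gain from the pilot.

\paragraph{What a ballot certifies.}
Fix $\pi\in\Pi$, and let $D(V)=N(w_V(\Phi\pi)-w_V(\sigma_0))$. This is additive over disjoint sets. For a trial on a fixed $V\subseteq Z$, with random set $U$ and output $\bar\sigma$, define
\[
X_l=N\bigl(w_{U\cap g_l}(\bar\sigma)-w_{U\cap g_l}(\sigma_0)\bigr),\qquad\Gamma_l(V)=J\,\E X_l,\qquad f_l=\Pr(\hat X_l\ge\tau_l).
\]

\begin{lemma}
\label{lem:ballot}
For every $V\subseteq Z$ and every protected $g_l$:
\begin{enumerate}
\item[(a)] $\Gamma_l(V)\ge\max\{0,D(V\cap g_l)\}-5J\varepsilon$;
\item[(b)] if $f_l\ge1/16$, then $\Gamma_l(V)\ge c(V\cap g_l)$;
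\item[(c)] if $f_l\le3/16$, then $D(V\cap g_l)\le32\,c(V\cap g_l)+CJ(\varepsilon+\beta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y=D(U\cap g_l)$, so that $J\,\E Y=D(V\cap g_l)$. By \eqref{eq:stratum}, $N\,\E p(U)\le My/J$. Also $\varepsilon^2=dQnKMy/J$. Apply Lemma~\ref{lem:pool} given $U$ to the rules $\Phi\pi$ and $\sigma_0$, multiply by $Q$, and average over $U$. This gives
\begin{equation}\label{eq:trial}
\max\bigl\{\E[Y-X_l]_+,\ \E[-X_l]_+\bigr\}\le\frac{Qd}{\lambda}+\frac{4\lambda nKMy}{J}=5\varepsilon,
\end{equation}
which proves (a).

Given $U$, the difference $(\hat X_l-X_l)/Q$ is a sum of $2N'$ martingale differences, each with variance at most $K^2p(U)$. So $\E(\hat X_l-X_l)^2\le2QK^2My/J\le2\varepsilon^2$, and $\E|\hat X_l-X_l|\le2\varepsilon$.

For (b), Markov's inequality gives $\Pr(X_l\ge\tau_l-64\varepsilon)\ge f_l-1/32\ge1/32$. With \eqref{eq:trial},
\[
\E X_l\ge(\tau_l-64\varepsilon)/32-5\varepsilon=c(V\cap g_l)/J.
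\]

For (c), note from \eqref{eq:cap} that $Y-\E Y$ is a sum of independent centered variables bounded by $B$ in absolute value. Let $v$ be its variance. We claim that $\Pr(Y\ge\E Y-6B)\ge1/4$. If $v\le9B^2$, this follows from Chebyshev's inequality. Otherwise we use the Berry--Esseen theorem for independent summands~\cite{She}. It says that the distribution function of the standardized sum is uniformly within $0.56\,v^{-3/2}$ times the sum of the third absolute moments of the standard normal distribution function. Here that error is at most $0.56B/\sqrt v<1/4$, so $\Pr(Y\ge\E Y)\ge1/4$.

Next, $\E[Y-\hat X_l]_+\le7\varepsilon$, so $\Pr(Y-\hat X_l>224\varepsilon)\le1/32$. Therefore
\[
\Pr\bigl(\hat X_l\ge\E Y-6B-224\varepsilon\bigr)\ge7/32>f_l.
\]
This forces $\E Y<\tau_l+6B+224\varepsilon$. Multiplying by $J$ gives (c).
\end{proof}

In an accurate ballot, every approving voter satisfies the hypothesis of (b), and every dissenter satisfies that of (c).

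\paragraph{Proof of (ii).}
The sets $V_0,\dots,V_{M-1}$ are disjoint. Each rollout cell has the law of a pilot cell and is independent of the vote. So, given the vote, each copy of \Pool{} on $V_i$ is distributed as the first half of a trial on $V_i$. By linearity of expectation,
\begin{equation}\label{eq:rollout}
N\,\E\bigl[w_{Z\cap g_k}(\sigma')-w_{Z\cap g_k}(\sigma_0)\,\big|\,\text{vote}\bigr]=\sum_i\Gamma_k(V_i).
\end{equation}
For each $i$, the group $g_k$ either approved $V_i$ or is disjoint from it. When the ballots are accurate, Lemma~\ref{lem:ballot}(b) therefore gives
\begin{equation}\label{eq:repay}
\Gamma_k(V_i)\ge c(V_i\cap g_k)\ge0\qquad\text{for all }i\text{ and }k.
\end{equation}
Since $\mu_P(\sigma_0)\ge\mu_P(\sigma)$ at every $P$, summing \eqref{eq:rollout} over strata proves (ii).

\paragraph{Proof of (i).}
Fix a stratum $Z$ that meets $g_k$. We bound the expected loss of $Z\cap g_k$ in each step, relative to serving $\sigma$. Rounds that serve $\sigma$ or $\sigma_0$ lose nothing.
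\begin{itemize}
\item Step~2 loses at most $18Ah(Z)/\beta\le18M\beta$.
\item Step~3 loses at most $Q\,c(Z)/J$ in expectation. By \eqref{eq:stratum} and the choice of $J$, this is at most $18LM^4\beta\sqrt d$.
\item Given the earlier ballots, each trial in Step~4 gains $\E X_k/Q\ge-5\varepsilon/Q$ over $\sigma_0$ in expectation. So Step~4 loses at most $5\varepsilon\le5M^2\beta\sqrt d$.
\item Step~5 loses at most $c(F\cap g_k)$. While \Pool{} runs, its expected welfare equals that of its average rule. So the expected gain of Step~6 over $\sigma_0$ is \eqref{eq:rollout}, which is at least $c(F\cap g_k)$ by \eqref{eq:repay}. Together these two steps lose nothing.
\end{itemize}
Summing over strata with \eqref{eq:sums} proves (i).

\paragraph{Proof of (iii).}
Choose $\pi$ to attain the minimum in the definition of $s=s_k(\rho)$, and suppose that the ballots are accurate. The set $Z\cap g_k$ is the disjoint union of the sets $V_i\cap g_k$ with $i\le k$ and of the at most $M$ pieces $V\cap g_l$ removed in iteration $k$ of Step~4. Bound $D$ on the former sets by Lemma~\ref{lem:ballot}(a), and on the removed pieces by Lemma~\ref{lem:ballot}(c). This gives
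\[
D(Z\cap g_k)\le\sum_{i\le k}\Gamma_k(V_i)+32\,c(Z\cap g_k)+CMJ(\varepsilon+\beta).
\]
By \eqref{eq:repay}, we may extend the sum to all $i$, and it then equals \eqref{eq:rollout}. For the other terms, $1/\vartheta\le1/\theta+1/\beta$ gives
\begin{align*}
c(Z\cap g_k)&\le18A\,h(Z\cap g_k)/\theta+18M\beta,\\
MJ\varepsilon&=\beta\sqrt d\,\sqrt{MJ\cdot M^4}\le MJ\beta\sqrt d+M^4\beta\sqrt d,\\
MJ\beta\le MJ\beta\sqrt d&\le\beta^2/\vartheta+M\beta\sqrt d\le Ay/\theta+2M\beta\sqrt d.
\end{align*}
Summing over strata with \eqref{eq:sums} and averaging over the vote,
\[
N\bigl(w_{g_k}(\Phi\pi)-\E\,w_{g_k}(\sigma')\bigr)\le C\bigl(Aa_k/\theta+M^4\sqrt{Ada_k}\bigr).
\]
It remains to compare $\Phi\pi$ with $\rho$. Outside the $s$ exceptions, every $P\in g_k$ with $p_P>0$ has $\mu_P(\Phi\pi)\ge\mu_P(\pi)\ge\mu_P(\rho)$. On the exceptions, apply \eqref{eq:accuracy} with $u=\vartheta\le\theta$ and then Cauchy--Schwarz:
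\[
N\bigl(w_{g_k}(\rho)-w_{g_k}(\Phi\pi)\bigr)\le C\bigl(s\theta+\sqrt{sAa_k}\bigr)\le C\bigl(s\theta+Aa_k/\theta\bigr).
\]
Adding the last two displays proves (iii). \qed

\subsection{Proof of Theorem~\ref{thm:main}: Adapting to Exceptions}
\label{app:main}
\begin{proof}
Let $s=s_k(\rho)$. If $\alpha_kT\le L^4$, then $R_k(T;\rho)\le K\alpha_kT\le L^2\sqrt{nK\alpha_kT}$. Assume from now on that $\alpha_kT>L^4$.

The first epoch, or the whole horizon if no epoch fits, lasts at most $\min\{T,7M^2L^2\}\le3ML\sqrt T$ rounds. It contributes at most $3ML\sqrt{nK\alpha_kT}$.

Consider a completed epoch with window $N$, and let $a_k=\alpha_kN+L$. It is followed by a block of at most $14LN$ rounds, which is either the next epoch or the remaining rounds. We claim that the current rule $\sigma$ at the start of this block, and at the start of each stage in it, satisfies
\begin{equation}\label{eq:claim}
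N\bigl(w_{g_k}(\rho)-\E\,w_{g_k}(\sigma)\bigr)\le C\bigl(\sqrt s+M^4\sqrt d\bigr)\sqrt{Aa_k}.
\end{equation}
If $s+1>Aa_k$, the left side is at most $KN\alpha_k\le Aa_k\le\sqrt{(s+1)Aa_k}$. Otherwise $\sqrt{Aa_k/(s+1)}$ lies in $[1,2^{L-1}]$, so the completed epoch used some $\theta$ within a factor of two of this value. By Proposition~\ref{prop:stage}(iii), the output of that stage satisfies \eqref{eq:claim}. By part (ii), the at most $2L$ later stages increase the left side by at most $CLN/T^2\le C$. This proves the claim.

By \eqref{eq:claim} and Proposition~\ref{prop:stage}(i), the block contributes at most
\[
CL\bigl(\sqrt s+LM^4\sqrt d\bigr)\sqrt{Aa_k}
\]
to $R_k(T;\rho)$. There are at most $L$ epochs, and their windows double and are at most $T/(7L)$. Hence
\[
\sum_N\sqrt{\alpha_kN+L}\le C\sqrt{\alpha_kT/L}+L^{3/2}\le C\sqrt{\alpha_kT/L}.
\]
Summing over blocks and substituting $A=nKL$ completes the proof.
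\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}: Cost of Exceptions}
\label{app:lower}
\begin{proof}
Give mass $\alpha/s$ to each of $s$ fixed intersections in $g_1$. Put the remaining mass outside $g_1$, with zero valuations. Then $s_1(\rho^*)\le s$. Let $m=\alpha T/s$, $q=K/n\le1/2$ and $\Delta=\frac1{20}\sqrt{n/(Km)}\le\frac1{20}$. For each of the $s$ intersections, label each item \emph{good} independently with probability $q$. Valuations are independent Bernoulli variables, with mean $1/2+\Delta$ for good items and $1/2$ for the others.

Fix one such intersection $P$, and let $N_j$ count the rounds in which $j$ is served to $P$. Write $\E$ for expectation over both the labels and the history, so that $\sum_j\E N_j=Km$. Let $\E_{j,1}$ and $\E_{j,0}$ condition on $j$ being good and not good at $P$. The divergence of the second law of the history from the first is at most $4\Delta^2\E_{j,0}N_j$. As in Proposition~\ref{prop:cost}, Pinsker's inequality gives $\E_{j,1}N_j-\E_{j,0}N_j\le m\Delta\sqrt{2\E_{j,0}N_j}$. Multiplying by $1-q$, and using $(1-q)\E_{j,0}N_j\le\E N_j$, we get
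\[
\E_{j,1}N_j\le\E N_j+m\Delta\sqrt{2\,\E N_j}.
\]
By Cauchy--Schwarz, the expected number of good items served to $P$ is
\[
q\sum_j\E_{j,1}N_j\le Km\bigl(q+\Delta\sqrt{2Km/n}\bigr)\le0.58\,Km.
\]
The optimal rule serves $\min\{K,X\}$ good items per arrival, where $X\sim\mathrm{Bin}(n,K/n)$. For $K=1$, this has mean at least $1-1/e$. For $K\ge2$, its mean is $K-\frac12\E|X-K|\ge K-\frac12\sqrt K$. In both cases the mean is at least $0.63K$.

The average of $R_P(T)$ over the labels is therefore at least $0.05\,\Delta Km=\sqrt{nKm}/400$. Summing over the $s$ intersections, some choice of labels gives $R_1(T;\rho^*)\ge\sqrt{nKs\alpha T}/400$.
\end{proof}

\end{document}
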